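# Choosing a Team with GenAI: Approximation Thresholds and Tractable Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Managed Shared Benefit game of Taitler and Ben-Porat, a manager hires workers at fixed shares, GenAI replaces the others, and the team plays its greatest equilibrium. Selecting the best team is known to be NP-hard. We determine its approximation threshold. Suppose the shared benefit has degree at most $d\ge2$, the shares sum to at most $P$, and GenAI delivers at least a fraction $\rho<1$ of each worker's maximal contribution. Hiring everyone or no one then guarantees a fraction $\max\{1-P,\rho^d\}$ of the optimum, and any constant improvement is NP-hard. We also give an approximation scheme for explicitly listed benefit functions of bounded width, a class containing linear, product and bounded-treewidth benefits. It requires efficiently testable best responses and exponential bounds on nonzero contributions, and it matches the optimum attainable at a slightly lower output price. For contributions with exponent $p<1$, linear costs, and fixed degree and width, there is an ordinary FPTAS if $pd<1$. If $pd\ge1$, every finite approximation is NP-hard, already at width one.

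## 1 Introduction

Generative AI gives a manager an alternative to every hire. A role can go to a worker, who takes a share of the output, or to a free tool that does the job less well. These decisions interact, because replacing one worker can weaken the incentives of all the others.

Taitler and Ben-Porat [1] model this choice as a Stackelberg game. They prove that finding the optimal coalition is NP-hard (their Theorem 4.1), and give a pseudo-polynomial algorithm for linear and almost-linear benefits (their Theorem 4.3 and the discussion after it). Their simulations, which use a product benefit, rely on exhaustive search. Two questions remain. How close to optimal can an efficient manager get? And which complementarities can be handled efficiently?

**Our contribution.** We first strengthen NP-hardness to an exact approximation threshold (Theorem 3.1). With $d,P,\rho$ as in the abstract, the threshold is $\max\{1-P,\rho^d\}$, and the full or the empty coalition attains it. We also treat the cases in which it vanishes. For $\rho=0$ and $P=1$, one of $N+1$ explicit coalitions is within a factor $N$ of optimal, where $N$ is the number of players, and a factor $N^{1-\varepsilon}$ is NP-hard. For $\rho=0$ and $P>1$, it is NP-hard to decide whether any coalition is profitable. These lower bounds use only affine contributions and linear costs.

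We then turn to algorithms. We measure a benefit function by the rank-width of its Hessian. Linear benefits have width zero and the product has width one. For every fixed width, under the numerical conditions of Assumption 4.3, we find a coalition that earns at least the optimum of the game whose output is worth a factor $1-\eta$ as much (Theorem 4.4). The running time is polynomial in the input size and $1/\eta$. This gives a $(1-\delta)$-approximation at all but a $\delta$ fraction of the output prices in $[1,2]$.

Finally, we study the limits of this algorithm, assuming $\mathsf P\ne\mathsf{NP}$. Among minor-closed classes of interaction graphs, its guarantee is attainable exactly for those of bounded treewidth (Corollary 4.6). For power contributions with linear costs and fixed degree, the price reduction can be removed exactly when returns to scale are decreasing (Theorem 4.7).

### 1.1 Related Work

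The closest work is [1]. Its revised version retains the two computational results above, and we know of no earlier approximation bounds for this problem.

Our work also relates to multi-agent contracts, where the principal chooses the shares. Dütting et al. [2] give an FPTAS for additive rewards. For supermodular rewards, Deo-Campo Vuong et al. [3] rule out finite multiplicative approximations, and additive schemes are known for graph-based rewards [3, 4]. Ezra et al. [5] obtain inapproximability with two agents who have many actions. They reduce from Subset Sum and use a test that activates a heavy term, and our reductions use both devices as well. Como et al. [6] prove hardness of targeting in supermodular games. These papers do not treat hiring at fixed shares.

On the technical side, discretized dynamic programs are a standard way to search for equilibria of a given graphical game [7, 8]. Here the game depends on the coalition, and the output is evaluated at an exact equilibrium. We borrow rank-width and its decomposition algorithm from Oum and Seymour [9], inside and outside representatives from Bui-Xuan et al. [10], and geometric trimming from the FPTAS literature [11]. The low-dimensional spaces we use are those of tree tensor networks [12].

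## 2 Model

We use the model of [1], with GenAI available to all and with the regularity conditions of the revised version. There is a manager, called Principal, and a set of players $\mathcal N=\{1,\dots,N\}$.

**Contributions and costs.** Player $i$ has a share $\theta_i\in(0,1]$ and chooses an effort $e_i\in[0,1]$. Her contribution $s_i(e_i)\ge0$ is continuous and nondecreasing, and her cost $c_i(e_i)$ is continuous and increasing. Principal selects a coalition $C\subseteq\mathcal N$. GenAI contributes $s_i(0)$ in each role $i\notin C$.

**Shared benefit.** A contribution vector $x$ produces
$$F(x)=\sum_{X\subseteq\mathcal N}\gamma_X\prod_{i\in X}x_i,\qquad \gamma_X\ge0 .$$
The input lists the nonzero monomials. Coefficients and shares are rational. The *interaction graph* joins two players if they appear in a common monomial.

**Utilities.** A member of $C$ receives $\theta_iF(x)-c_i(e_i)$. The members play the greatest, or *dominant*, pure equilibrium, whose contribution vector we denote by $x(C)$. With $\theta(C)=\sum_{i\in C}\theta_i$, Principal solves
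$$\mathrm{OPT}=\max_{C\subseteq\mathcal N}W(C),\qquad W(C)=(1-\theta(C))\,F(x(C)).\tag{P1}$$
Since $W(\emptyset)\ge0$, some optimal coalition has $\theta(C)\le1$. The game *at price* $\lambda>0$ replaces $F$ by $\lambda F$. We write $x^\lambda(C)$, $W_\lambda$ and $\mathrm{OPT}(\lambda)$ for the corresponding quantities.

### 2.1 Sustainable contributions

For $m\ge0$, let $\hat e_i(m)$ be the largest maximizer of $\theta_i m\,s_i(e)-c_i(e)$. The *response* of player $i$ is $b_i(m)=s_i(\hat e_i(m))$. A vector $z\ge0$ is *sustainable* for $C$ at price $\lambda$ if
$$z_i\le b_i(\lambda\,\partial_iF(z))\quad(i\in C),\qquad z_i\le s_i(0)\quad(i\notin C).\tag{1}$$
The following lemma is a standard consequence of Tarski's theorem.

**Lemma 2.1.** *The vector $x^\lambda(C)$ is the greatest sustainable vector, and it satisfies (1) with equality. It is nondecreasing in $C$ and $\lambda$. In particular, $\mathrm{OPT}(\lambda)$ is nondecreasing.*

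### 2.2 Example

Take two players with $F=x_1x_2$, $\theta_i=1/4$, $s_i(e)=(1+e)/2$ and $c_i(e)=e/8$. Then $b_i(m)=1$ for $m\ge1$ and $b_i(m)=1/2$ otherwise. At price one, hiring both players is optimal and earns $1/2$. At any price $\lambda<1$ nobody works, and $\mathrm{OPT}(\lambda)=\lambda/4$. Thus an arbitrarily small error in incentives can change the outcome, and an algorithm must round in the safe direction.

## 3 On the Complexity of Approximating the Coalition

Let $\mathcal I(d,P,\rho)$ be the class of instances with $\deg F\le d$, $\theta(\mathcal N)\le P$, and $s_i(0)\ge\rho\,s_i(1)$ for every $i$. The parameter $P$ bounds the cost of the workforce, and $\rho$ measures the quality of GenAI.

**Theorem 3.1.** *Fix an integer $d\ge2$, rationals $P>0$ and $\rho\in[0,1)$, and an arbitrarily small $\varepsilon>0$. Let $\varphi=\max\{1-P,\rho^d\}$. The following hold on $\mathcal I(d,P,\rho)$.*

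1. *Choosing $\mathcal N$ if $1-P\ge\rho^d$, and $\emptyset$ otherwise, earns at least $\varphi\cdot\mathrm{OPT}$. It is NP-hard to find a coalition earning at least $(\varphi+\varepsilon)\mathrm{OPT}$.*
2. *If $\rho=0$ and $P=1$, some coalition that omits at most one player earns at least $\mathrm{OPT}/N$. It is NP-hard to earn at least $\mathrm{OPT}/N^{1-\varepsilon}$, even with equal shares.*
3. *If $\rho=0$ and $P>1$, it is NP-hard to decide whether $\mathrm{OPT}>0$, even for quadratic $F$ with a planar interaction graph.*

*All three lower bounds hold for affine contributions and linear costs.*

**Proof sketch.** We build a core of players who either all work or all stop. They work precisely when they are all hired and the other hired players form a vertex cover of a given hypergraph. One heavy monomial on the core accounts for nearly all of the benefit. It is NP-hard to tell whether a very cheap cover exists or every cover costs almost $P$. In the second case, Principal must either pay almost $P$ or accept about $\rho^d$ of the full benefit. Appendix B gives the full proof. ∎

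Taitler and Ben-Porat observe experimentally that optimal coalitions tend to be very large or very small. Part 1 is a worst-case counterpart: unless $\mathsf P=\mathsf{NP}$, no efficient rule has a better constant guarantee than choosing one of the two extremes.

## 4 Near-Optimal Solutions for Special Cases

### 4.1 Width of the shared benefit

For $A\subseteq\mathcal N$, let $r(A)$ be the largest rank, over $x\in\mathbb R^N$, of the matrix $(\partial_i\partial_jF(x))_{i\in A,\,j\notin A}$. A *hierarchy* is a rooted binary tree whose leaves are the players. We identify each node with the set of players below it.

**Definition 4.1.** The *width* of $F$ is the minimum, over hierarchies, of the largest value of $r(A)$ at a node $A$.

This is rank-width [9] applied to the Hessian. It can be small even when all players interact.

**Proposition 4.2.** *Linear benefits have width zero. The benefit $\sum_{i<j}x_ix_j$ has width at most one, as does any formula of sums and products that uses each variable once. If the interaction graph has treewidth $t$, the width is at most $t+1$.*

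In particular, the product benefit has bounded width. So do the almost-linear instances of [1] with boundedly many nonlinear players.

### 4.2 An approximation scheme

We impose no concavity and no functional form, only the following numerical conditions.

**Assumption 4.3.** For rational $z,m\ge0$, the inequalities $z\le b_i(m)$ and $z\le s_i(0)$ can be tested in polynomial time. The input includes a positive integer $L$, in unary, such that $s_i(1)\le2^L$ for all $i$, and every nonzero entry of $x^\lambda(C)$ is at least $2^{-L}$ for all $C$ and all $\lambda\in[1/2,2]$.

The last condition is automatic if GenAI contributes at least $2^{-L}$ in every role. The whole assumption holds, with polynomial $L$, for affine contributions and linear costs with rational data.

**Theorem 4.4.** *Fix $w$. Given an instance of width at most $w$ satisfying Assumption 4.3, and a rational $\eta\in(0,1/2]$, one can find a coalition $C$ with $\theta(C)\le1$ and*
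$$W(C)\ge\mathrm{OPT}(1-\eta)$$
*in deterministic time polynomial in the input size and $1/\eta$. No hierarchy needs to be supplied.*

**Proof sketch.** Fixing the contributions of a group $A$ leaves a polynomial in the remaining variables. At bounded width these polynomials lie in a space of bounded dimension, so polynomially many representatives approximate all of them coefficient by coefficient. A dynamic program over the representatives searches for a cheap sustainable vector. Lemma 2.1 turns that vector into a lower bound on the exact equilibrium. Appendix C gives the full proof. ∎

The two optima $\mathrm{OPT}(1-\eta)$ and $\mathrm{OPT}(1)$ can be far apart, as in Section 2.2. However, such jumps occur near few prices.

**Corollary 4.5.** *For the instances of Theorem 4.4 and any rational $\delta\in(0,1)$, one can compute, in time polynomial in the input size and $1/\delta$, a piecewise constant rule $\lambda\mapsto C(\lambda)$ on $[1,2]$ such that*
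$$W_\lambda(C(\lambda))\ge(1-\delta)\,\mathrm{OPT}(\lambda)$$
*outside a union of intervals of total length at most $\delta$.*

Among minor-closed restrictions on the interaction graph, Theorem 4.4 covers every tractable case.

**Corollary 4.6.** *Assume $\mathsf P\ne\mathsf{NP}$, and let $\mathcal G$ be a minor-closed class of graphs. The guarantee and running time of Theorem 4.4 are attainable on all instances that satisfy Assumption 4.3 and have interaction graph in $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.*

### 4.3 Removing the price reduction

A *$p$-power instance* has $s_i(e)=(\alpha_ie+\beta_i)^p$ and $c_i(e)=\ell_ie$, with rational $\alpha_i,\ell_i>0$ and $\beta_i\ge0$. The simulations in [1] use $p=1/2$. The quantity $pd$ measures returns to scale.

**Theorem 4.7.** *Fix $d\ge2$, $w\ge1$ and a rational $p\in(0,1)$. Consider $p$-power instances of degree at most $d$ and width at most $w$.*

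1. *If $pd<1$, Problem (P1) has an FPTAS.*
2. *If $pd\ge1$, it is NP-hard to decide whether $\mathrm{OPT}>0$, even for instances of width one that satisfy Assumption 4.3.*

By part 2, the benchmark in Theorem 4.4 cannot be replaced by any positive fraction of $\mathrm{OPT}$ unless $\mathsf P=\mathsf{NP}$.

## 5 Discussion and Future Work

At a fixed degree, two quantities determine the best constant guarantee for team selection: the total share of the workforce and the quality of GenAI. Bounded width allows much better guarantees, subject to the price reduction discussed above.

Several questions remain. The exponent in our running time is doubly exponential in $w$, and it would be useful to reduce it. Our algorithms are approximate, so they do not replace the exact algorithm of [1] on linear instances with discretized shares. Finally, we follow [1] in selecting the greatest equilibrium. The least equilibrium would require a different certificate from Lemma 2.1.

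## A Proofs Omitted From Section 2

**Proof of Lemma 2.1.** The function $\theta_im\,s_i(e)-c_i(e)$ has increasing differences in $(e,m)$, so $\hat e_i$ and $b_i$ are nondecreasing. The right-hand sides of (1) therefore define a monotone self-map of $\prod_i[0,s_i(1)]$. By Tarski's theorem, this map has a fixed point $x$ that dominates every sustainable vector.

Since $F$ is affine in $x_i$, the effort $\hat e_i(\lambda\partial_iF(x))$ is member $i$'s greatest best response. These efforts produce $x$ and form an equilibrium. The contributions $x'$ of any other equilibrium are sustainable, so $x'\le x$. Its efforts are thus at most $\hat e_i(\lambda\partial_iF(x'))\le\hat e_i(\lambda\partial_iF(x))$. Hence $x=x^\lambda(C)$.

Because $b_i$ is nondecreasing and at least $s_i(0)$, a sustainable vector stays sustainable when $C$ or $\lambda$ grows. In particular, $W_\lambda(C)$ is nondecreasing in $\lambda$ whenever $\theta(C)\le1$, and so is $\mathrm{OPT}(\lambda)$. ∎

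## B Proofs Omitted From Section 3

We use three known results.

- **(H1)** For every $\xi>0$ there is a $k$ for which the following is NP-hard. Given a $k$-uniform hypergraph with positive rational vertex weights summing to one, distinguish the case that some vertex cover has weight at most $\xi$ from the case that all have weight at least $1-\xi$ [13, Section 4].
- **(H2)** For every $\varepsilon>0$, it is NP-hard to approximate maximum independent set on $n$ vertices within $n^{1-\varepsilon}$ [14].
- **(H3)** Independent Set is NP-hard on planar graphs [15].

### B.1 A common construction

The players are a set $V$ of *candidates* and a *core* $J$ with $|J|\ge d$. We are given a connected graph $H$ on $J$ and nonnegative integers $a_{jv}$ and $t_j$, such that each candidate $v$ has some $a_{jv}\ge1$. Call $I\subseteq V$ *feasible* if $\sum_{v\in I}a_{jv}\le t_j$ for all $j\in J$. Call a coalition $C$ *good* if $J\subseteq C$ and $V\setminus C$ is feasible.

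Put $D=1+\max_jt_j$. Choose $K>0$ and $Y\subseteq J$ with $|Y|=d$, and define
$$F(x)=K\prod_{j\in Y}x_j+D\sum_{jj'\in E(H)}x_jx_{j'}+\sum_{j\in J,\,v\in V}a_{jv}x_jx_v .$$
Let $S=F(\mathbf 1)-K$, which does not depend on $K$. Define the thresholds
$$\tau_v=\tfrac12\quad(v\in V),\qquad \tau_j=\partial_jF(\mathbf 1)-(1-\rho)(t_j+\tfrac12)\quad(j\in J).$$
They are positive, since $\partial_jF(\mathbf 1)\ge D$. Given any positive shares, set
$$s_i(e)=\rho+(1-\rho)e,\qquad c_i(e)=\theta_i(1-\rho)\tau_i\,e .$$
Then $b_i(m)=1$ if $m\ge\tau_i$, and $b_i(m)=\rho$ otherwise. The value $W(C)$ is computable in polynomial time: start all members at $1$, and repeatedly lower to $\rho$ any member whose threshold is not met.

**Lemma B.1.** *Let $\eta_0=(1-\rho)/(2(K+S))$, $\lambda\in[1-\eta_0,1]$ and $x=x^\lambda(C)$. If $C$ is good, then $K\le F(x)\le K+S$. Otherwise, $F(x)\le\rho^dK+\rho S$.*

**Proof.** Suppose $C$ is good, and let $z$ equal $1$ on $C$ and $\rho$ elsewhere. For $j\in J$,
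$$\partial_jF(z)=\partial_jF(\mathbf 1)-(1-\rho)\sum_{v\in V\setminus C}a_{jv}\ge\tau_j+\frac{1-\rho}2 .$$
For $v\in V$, we have $\partial_vF(z)\ge1\ge\tau_v+(1-\rho)/2$. Every derivative is at most $K+S$, so multiplying it by $\lambda$ lowers it by at most $(1-\rho)/2$. Thus $z$ is sustainable, and $K\le F(z)\le F(x)\le K+S$.

Conversely, suppose $x_j=1$ for some $j\in J$. Then $j\in C$ and
$$\partial_jF(\mathbf 1)-\partial_jF(x)\le(1-\rho)(t_j+\tfrac12).$$
Each monomial adds a nonnegative amount to the left side. A neighbor of $j$ in $H$ with contribution $\rho$ would add at least $(1-\rho)D$, which is too much. So all these neighbors contribute $1$. The excluded candidates add $(1-\rho)\sum_{v\in V\setminus C}a_{jv}$, so by integrality $\sum_{v\in V\setminus C}a_{jv}\le t_j$. As $H$ is connected, the same holds throughout the core, and $C$ is good.

Hence, if $C$ is not good, every core player contributes $\rho$. Every monomial contains a core variable, which gives the stated bound. ∎

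### B.2 Proof of Theorem 3.1

**Step 1: The guarantees.** By Lemma 2.1, $\mathrm{OPT}\le F(x(\mathcal N))$. Moreover,
$$W(\mathcal N)\ge(1-P)F(x(\mathcal N)),\qquad W(\emptyset)\ge\rho^dF(s_1(1),\dots,s_N(1))\ge\rho^dF(x(\mathcal N)).$$
This proves the guarantee in part 1.

For part 2, let $C^*$ be optimal. If $C^*=\mathcal N$, we are done. Otherwise, let $i$ have the largest share outside $C^*$. Since $\theta(\mathcal N)\le1$,
$$1-\theta(C^*)=1-\theta(\mathcal N)+\theta(\mathcal N\setminus C^*)\le N\bigl(1-\theta(\mathcal N\setminus\{i\})\bigr).$$
As $C^*\subseteq\mathcal N\setminus\{i\}$, Lemma 2.1 gives $W(\mathcal N\setminus\{i\})\ge\mathrm{OPT}/N$.

**Step 2: Hardness in part 1.** We may assume $P\le1$, because replacing $P$ by $\min\{P,1\}$ shrinks the class and preserves $\varphi$. Fix a small rational $\xi>0$, and take an instance of (H1) with vertex set $V$ and weights $\mu_v$.

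Create a core player $j$ for each hyperedge, with $t_j=k-1$ and with $a_{jv}$ indicating whether $v$ lies in that hyperedge. Add $d$ more core players with $t_j=|V|$ and $a_{jv}=1$ for all $v$. Let $H$ be a path. The feasible sets are exactly the complements of vertex covers. Set $K=S/\xi$ and $\theta_v=P(1-\xi)\mu_v$, and divide a total share of $P\xi$ equally among the core. The instance lies in $\mathcal I(d,P,\rho)$.

If some cover has weight at most $\xi$, hiring it together with the core gives $\mathrm{OPT}\ge(1-2\xi)K$.

Suppose instead that all covers have weight at least $1-\xi$. A good coalition has $\theta(C)\ge P(1-\xi)^2+P\xi\ge P-\xi$, so it earns at most $(1-P+\xi)(1+\xi)K$. Any other coalition earns at most $(\rho^d+\xi)K$. Hence $\mathrm{OPT}\le(\varphi+\xi)(1+\xi)K$.

For small enough $\xi$, we have $(\varphi+\varepsilon)(1-2\xi)>(\varphi+\xi)(1+\xi)$. Evaluating a $(\varphi+\varepsilon)$-approximate coalition then distinguishes the two cases.

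**Step 3: Hardness in part 2.** Take a graph on a set $V$ of $n\ge d$ vertices. For each vertex $v$, create a core player $j$ with $t_j=a_{jv}=n$, with $a_{ju}=1$ for each neighbor $u$ of $v$, and with all other weights zero. Its constraint fails exactly when $I$ contains both $v$ and a neighbor of $v$. So the feasible sets are the independent sets.

Let $H$ be a path, let $K=S$, and give each of the $N=2n$ players the share $1/N$. Coalitions that are not good earn zero. A good coalition that omits $I$ earns between $|I|S/N$ and $2|I|S/N$. A coalition earning at least $\mathrm{OPT}/N^{1-\varepsilon}$ thus yields an independent set within a factor $2(2n)^{1-\varepsilon}$ of maximum. For large $n$ this factor is at most $n^{1-\varepsilon/2}$, and (H2) applies.

**Step 4: Hardness in part 3.** Take a plane graph on a set $V$ of $n$ vertices, without loss of generality none isolated, and an integer $1\le k\le n$. We use the construction with degree two.

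Place a core player at the midpoint of each edge, with weight one on its two endpoints, weight zero elsewhere, and $t_j=1$. Place another core player in each face, with all weights zero and $t_j=0$. Let $H$ join each face to the midpoints on its boundary. It is connected because the dual graph is connected. Let $Y$ be an edge of $H$, and let $K=1$. The interaction graph is planar, and the feasible sets are the independent sets.

Put $\sigma=\min\{P-1,1\}$. Give each candidate the share $\sigma/n$, and divide $1-\sigma(n-k+\frac12)/n>0$ equally among the core. The total is at most $1+\sigma\le P$. Only good coalitions produce a positive benefit, and a good coalition that omits $I$ has
$$1-\theta(C)=\sigma\,(|I|-k+\tfrac12)/n .$$
Therefore $\mathrm{OPT}>0$ if and only if there is an independent set of size $k$, and (H3) applies. By Lemma B.1, the same equivalence holds at price $1-\eta_0$. Here $1/\eta_0$ is polynomial in $n$. ∎

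## C Proofs Omitted From Section 4

### C.1 Width

**Proof of Proposition 4.2.** For linear $F$ the Hessian is zero. For $\sum_{i<j}x_ix_j$, the block defining $r(A)$ has all entries equal to one.

For a formula that uses each variable once, take the hierarchy given by the formula. If a subformula $g$ has variable set $A$, then $F=g\,h_1+h_0$, where $h_0$ and $h_1$ do not involve $A$. The block is $\nabla g\,(\nabla h_1)^{\top}$, which has rank at most one.

Finally, take a tree decomposition of width $t$. By duplicating bags, make it rooted and binary, with a separate leaf for each player whose bag contains that player. Deleting the branches without such leaves and suppressing nodes with one child gives a hierarchy. For a node $A$ with bag $X$, every edge between $A$ and its complement has an endpoint in $X$. The nonzero entries of the block are thus covered by at most $t+1$ rows and columns in total, so $r(A)\le t+1$. ∎

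The algorithm needs two algebraic tools. For $u\in\mathbb R^A$, let $F_u$ be the polynomial obtained from $F$ by substituting $u$ for the variables in $A$.

**Lemma C.1.** *If $r(A)\le r$, the polynomials $F_u$, for $u\in\mathbb R^A$, lie in a linear space of dimension at most $2^{2^r}$.*

**Proof.** We first show, by a standard leading-monomial argument, that

> (∗) multilinear polynomials whose Jacobian has rank at most $k$ everywhere span a space of dimension at most $2^k$.

Choose a basis of the span with distinct leading monomials in lexicographic order and with leading coefficients one. The leading exponents are distinct $0/1$ vectors. A subspace of dimension at most $k$ contains at most $2^k$ such vectors, since it projects injectively onto at most $k$ coordinates.

So if the basis has more than $2^k$ elements, some $k+1$ of them, $p_1,\dots,p_{k+1}$, have linearly independent leading exponents $\nu_1,\dots,\nu_{k+1}$. Choose $k+1$ coordinates $j$ on which $\det(\nu_{aj})\ne0$. On these coordinates, the polynomial $\det(x_j\partial_jp_a)$ has coefficient $\det(\nu_{aj})$ at $x^{\nu_1+\dots+\nu_{k+1}}$, because only the leading monomials can produce this exponent. The Jacobian then has rank at least $k+1$ somewhere. This proves (∗).

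Now write $F(x,y)=\sum_{a=1}^Rg_a(x)h_a(y)$, where $x$ denotes the variables in $A$, all factors are multilinear, and $R$ is minimal. Both families $(g_a)$ and $(h_a)$ are linearly independent. Fix $y$. The polynomials
$$\partial_jF(\cdot,y)=\sum_a\partial_jh_a(y)\,g_a\qquad(j\notin A)$$
have a Jacobian of rank at most $r$ everywhere. By (∗), their span has dimension at most $2^r$. Since the $g_a$ are independent, this dimension equals the rank of $(\partial_jh_a(y))_{a,j}$. As $y$ was arbitrary, (∗) applies to the $h_a$ and gives $R\le2^{2^r}$. Every $F_u$ lies in their span. ∎

**Lemma C.2.** *For fixed $w\ge1$, given $F$ of width at most $w$, one can find in polynomial time a hierarchy with $r(A)\le3w+1$ at every node.*

**Proof.** We use the following result of Oum and Seymour [9]. Let $r_0$ be an integer-valued symmetric submodular function, given by an oracle, with $r_0(\emptyset)=0$ and $r_0(\{i\})\le1$ for all $i$. If some hierarchy has $r_0\le w$ at all nodes, then for fixed $w$ one with $r_0\le3w+1$ at all nodes can be found in polynomial time. (Their trees are unrooted, and subdividing an edge supplies a root.) The rank of the $A\times A^c$ block of a symmetric matrix is such a function.

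Expand all minors of order $3w+2$ of the Hessian of $F$. There are polynomially many, each with polynomially many monomials and with degree at most $3w+2$ in each variable. Find an integer point at which none of the nonzero minors vanishes, by fixing one coordinate at a time. At each step, each minor becomes identically zero for at most $3w+2$ values, so polynomially many trials suffice.

Let $r_0(A)$ be the rank of the Hessian's $A\times A^c$ block at this point. Since $r_0\le r$, the cited algorithm returns a hierarchy with $r_0\le3w+1$ at all nodes. By the choice of the point, $r_0(A)\le3w+1$ implies $r(A)\le3w+1$. ∎

### C.2 Proof of Theorem 4.4

We may assume $w\ge1$. Compute the hierarchy of Lemma C.2 and put $R=2^{2^{3w+1}}$. Since $r(A)=r(A^c)$, Lemma C.1 gives dimension at most $R$ for every node and for its complement. Set
$$q=1+\frac{\eta}{5N^2},\qquad\text{so that}\qquad q^{-5N^2}\ge e^{-\eta}\ge1-\eta .$$
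Let $\Lambda$ be the least integer with $q^\Lambda\ge2^L$, and let $Z=\{0\}\cup\{q^k:k\in\mathbb Z,\ |k|\le\Lambda\}$. The size of $Z$ and the bit lengths of its elements are polynomial.

**Step 1: A distance between partial profiles.** For $u,u'\in Z^A$, let $\Delta(u,u')$ be the least $k\ge0$ such that
$$q^{-k}F_{u'}\le F_u\le q^kF_{u'}$$
holds coefficient by coefficient, or $\infty$ if there is no such $k$. This function is symmetric and satisfies the triangle inequality. Substituting nonnegative values for further variables preserves coefficientwise inequalities. Hence, for profiles on disjoint sets,
$$\Delta\bigl((u,v),(u',v')\bigr)\le\Delta(u,u')+\Delta(v,v').\tag{2}$$
If $A=\mathcal N$, the values $F(u)$ and $F(u')$ are within a factor $q^{\Delta(u,u')}$ of each other. If $A=\mathcal N\setminus\{i\}$, the same holds for $\partial_iF(u)$ and $\partial_iF(u')$, which are the coefficients of $x_i$.

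**Step 2: Representatives.** Let $A$ be a node or the complement of a node. The *signature* of $u\in Z^A$ records, for each coefficient of $F_u$, whether it is zero and otherwise the floor of its base-$q$ logarithm. Profiles with equal signatures are at distance at most one.

Let $M$ be the number of monomials of $F$, and let $\gamma$ be its least positive coefficient. There are at most $M$ monomials that can occur in the polynomials $F_u$. Each nonzero coefficient lies in $[\gamma q^{-\Lambda N},F(\mathbf 1)q^{\Lambda N}]$, an interval containing a polynomial number $T$ of powers of $q$. The signature is determined by comparing each coefficient with zero and with these powers. It is therefore determined by the signs of $M(T+1)$ affine functions on a space of dimension at most $R$. By the standard bound on the faces of a hyperplane arrangement, there are $O((M(T+1))^R)$ signatures.

We now construct sets $\mathcal R_A\subseteq Z^A$. Put $\mathcal R_{\{i\}}=Z$, and let $\mathcal R_\emptyset$ contain the empty profile. For a disjoint union $A=A_1\cup A_2$ of nonempty sets already processed, keep one element of $\mathcal R_{A_1}\times\mathcal R_{A_2}$ for each signature that occurs. This handles the nodes from the leaves up. It then handles their complements from the root down, since a node $A$ with sibling $B$ and parent $D$ has $A^c=B\cup D^c$. If $D$ is the root, we simply use $\mathcal R_{A^c}=\mathcal R_B$.

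The construction takes polynomial time. By (2) and induction, for nonempty $A$ every element of $Z^A$ is within distance $|A|-1\le N$ of an element of $\mathcal R_A$.

**Step 3: The dynamic program.** A *labeling* assigns a pair $(u_A,v_A)\in\mathcal R_A\times\mathcal R_{A^c}$ to every node $A$. It is *consistent* if, for every node $D$ with children $A$ and $B$, each of
$$\Delta\bigl(u_D,(u_A,u_B)\bigr),\qquad\Delta\bigl(v_A,(u_B,v_D)\bigr),\qquad\Delta\bigl(v_B,(u_A,v_D)\bigr)$$
is at most $3N$. A leaf $i$ with label $(u,v)$ is *charged*
$$\begin{cases}0&\text{if }u\le s_i(0),\\ \theta_i&\text{if }s_i(0)<u\le b_i\bigl(q^{-3N^2}\partial_iF(v)\bigr),\\ \infty&\text{otherwise.}\end{cases}$$

For each node and label, compute the least total charge of a consistent labeling of its subtree, by trying all pairs of labels for the two children. This takes polynomial time. Let $\operatorname{ch}(u)$ be the result for the root label $u\in\mathcal R_{\mathcal N}$. Among root labels with $\operatorname{ch}(u)\le1$, choose one that maximizes $(1-\operatorname{ch}(u))F(u)$. Step 5 shows that such a label exists. Return the set $C$ of leaves with positive charge in the corresponding labeling. Then $\theta(C)=\operatorname{ch}(u)\le1$.

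**Step 4: The utility of the output.** Consider the chosen labeling, and let $z_i=u_{\{i\}}$. Write $z_A$ for the restriction of $z$ to $A$. Induction from the leaves, using (2), gives
$$\Delta(u_A,z_A)\le3N(|A|-1).$$
Induction from the root then gives $\Delta(v_A,z_{A^c})\le3N|A^c|$. Indeed, with sibling $B$ and parent $D$, this distance is at most $3N+3N(|B|-1)+3N|D^c|=3N|A^c|$.

In particular, $\partial_iF(z)\ge q^{-3N^2}\partial_iF(v_{\{i\}})$ for every $i$. By the definition of the charges and the monotonicity of $b_i$, the vector $z$ is sustainable for $C$ at price one. Lemma 2.1 yields
$$W(C)\ge(1-\theta(C))F(z)\ge q^{-3N^2}(1-\operatorname{ch}(u))F(u).\tag{3}$$

**Step 5: Comparison with the optimum.** Let $C^*$ be optimal at price $1-\eta$, with $\theta(C^*)\le1$, and let $x=x^{1-\eta}(C^*)$. By Assumption 4.3, there is $z^*\in Z^N$ with $z^*\le x\le qz^*$. Choose labels $u^*_A$ and $v^*_A$ within distance $N$ of $z^*_A$ and $z^*_{A^c}$, taking $u^*_{\{i\}}=z^*_i$. By (2) and the triangle inequality, this labeling is consistent.

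A leaf $i\notin C^*$ has $z_i^*\le s_i(0)$ and is charged zero. For $i\in C^*$, we have $\partial_iF(x)\le q^N\partial_iF(z^*)\le q^{2N}\partial_iF(v^*_{\{i\}})$. Since $1-\eta\le q^{-5N^2}$,
$$z_i^*\le x_i=b_i\bigl((1-\eta)\partial_iF(x)\bigr)\le b_i\bigl(q^{-3N^2}\partial_iF(v^*_{\{i\}})\bigr).$$
So leaf $i$ is charged at most $\theta_i$. The root label $u^*$ thus satisfies $\operatorname{ch}(u^*)\le\theta(C^*)$ and $F(u^*)\ge q^{-2N}F(x)$. By (3) and the choice of $u$,
$$W(C)\ge q^{-5N^2}(1-\theta(C^*))F(x)\ge(1-\eta)(1-\theta(C^*))F(x)=\mathrm{OPT}(1-\eta).\qquad∎$$

### C.3 Proofs of the corollaries

**Proof of Corollary 4.5.** A positive value of $1-\theta(C)$ is at least the reciprocal of the product of the shares' denominators. Together with Assumption 4.3, this gives a computable, polynomially bounded integer $\Gamma\ge1$ such that every nonzero value of $\mathrm{OPT}(\lambda)$ on $[1/2,2]$ lies in $[e^{-\Gamma},e^\Gamma]$. Let $g(\lambda)=\ln\mathrm{OPT}(\lambda)$, with $g(\lambda)=-2\Gamma$ where the optimum is zero. This function is nondecreasing.

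Put $T=\lceil6\Gamma/\delta^2\rceil$ and $\lambda_j=1+j/T$. For $0\le j<T$, run the algorithm at price $\lambda_j$ with $1-\eta=\lambda_{j-1}/\lambda_j$. Here $1/\eta\le2T$. The analysis needs the lower bound in Assumption 4.3 only at price $\lambda_{j-1}\in[1/2,2]$. Use the output $C_j$ on the interval $[\lambda_j,\lambda_{j+1}]$. On that interval,
$$W_\lambda(C_j)\ge\mathrm{OPT}(\lambda_{j-1}),\qquad\mathrm{OPT}(\lambda)\le\mathrm{OPT}(\lambda_{j+1}).$$

The differences $g(\lambda_{j+1})-g(\lambda_{j-1})$ sum to at most $6\Gamma$. So at most $6\Gamma/\delta\le\delta T$ of them exceed $\delta$. For every other $j$, the two optima are both zero or have ratio at least $e^{-\delta}\ge1-\delta$. ∎

**Proof of Corollary 4.6.** For bounded treewidth, apply Proposition 4.2 and Theorem 4.4. A minor-closed class of unbounded treewidth contains all planar graphs [16]. It therefore contains the interaction graphs built in Step 4 of Appendix B.2, and those instances satisfy Assumption 4.3 with $L=1$. With $\eta=\eta_0$, the assumed algorithm would run in polynomial time and return a profitable coalition exactly when an independent set of size $k$ exists. By (H3), this implies $\mathsf P=\mathsf{NP}$. ∎

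### C.4 Proof of Theorem 4.7

Put $\kappa=p/(1-p)$ and $\tau_i=\ell_i/(p\theta_i\alpha_i)$. In terms of her contribution $z$, player $i$ maximizes the strictly concave function $\theta_imz-\ell_i(z^{1/p}-\beta_i)/\alpha_i$. Therefore
$$b_i(m)=\max\bigl\{s_i(0),\ \min\{s_i(1),(m/\tau_i)^\kappa\}\bigr\}.\tag{4}$$
As $p$ is a fixed rational, the comparisons in Assumption 4.3 take polynomial time. Note that $pd<1$ if and only if $\kappa(d-1)<1$.

**Step 1: The case $pd<1$.** We first check the range condition in Assumption 4.3. Let $\mu$ be the least positive entry of $x=x^\lambda(C)$, attained by player $i$, and suppose $\mu<1$. By (4), either $\mu\in\{s_i(0),s_i(1)\}$ or
$$\mu=\bigl(\lambda\,\partial_iF(x)/\tau_i\bigr)^\kappa\ge\bigl(\gamma\mu^{d-1}/(2\tau_i)\bigr)^\kappa,$$
where $\gamma$ is the least positive coefficient of $F$. Since $\kappa(d-1)<1$, both cases give an explicit polynomial bound on $\log(1/\mu)$. So the assumption holds with a computable polynomial $L$.

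Next, let $C^*$ be optimal with $\theta(C^*)\le1$, and let $x=x(C^*)$. For $\lambda\le1$, put $t=\lambda^{p/(1-pd)}$, so that $(\lambda t^{d-1})^\kappa=t$. By (4), $b_i(am)\ge a^\kappa b_i(m)$ for $a\in(0,1]$. For $i\in C^*$ it follows that
$$b_i\bigl(\lambda\,\partial_iF(tx)\bigr)\ge b_i\bigl(\lambda t^{d-1}\partial_iF(x)\bigr)\ge t\,x_i .$$
Outside $C^*$ we have $tx_i\le s_i(0)$. Thus $tx$ is sustainable at price $\lambda$, and
$$\mathrm{OPT}(\lambda)\ge\lambda t^d\,\mathrm{OPT}=\lambda^{1/(1-pd)}\,\mathrm{OPT}.$$
For $\delta\le1/2$, apply Theorem 4.4 with $\eta=(1-pd)\delta$. By Bernoulli's inequality, the output earns at least $(1-\delta)\mathrm{OPT}$.

**Step 2: The case $pd\ge1$.** Take a Subset Sum instance with positive integers $h_1,\dots,h_n\le Q$ and target $Q$. Create $n$ *item* players and $d-1$ *hub* players, all with $s(e)=e^p$, and let
$$F=y_1\cdots y_{d-1}\sum_{i=1}^nh_ix_i .$$
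This benefit has degree $d$, and it has width one by Proposition 4.2. Give item $i$ the share $h_i/(Q+1)$, and divide $1/(2(Q+1))$ equally among the hubs. Choose the costs so that $\tau_i=h_i$ for items and $\tau=Q$ for hubs. Let $h(C)$ be the sum of $h_i$ over the hired items.

Consider a nonzero dominant equilibrium at a price $\lambda\in[1/2,2]$. If some hub contributed zero, then all items, and hence all hubs, would contribute zero. So all hubs are hired, as is at least one item. The greatest fixed point is invariant under permuting the hubs, so they have a common contribution $y>0$. By (4), all hired items contribute
$$x=\min\{1,(\lambda y^{d-1})^\kappa\}.$$

Suppose $\max\{x,y\}<1$. All derivatives of $F$ are homogeneous of degree $d-1$, and $\kappa(d-1)\ge1$. Dividing the contribution vector by $\max\{x,y\}$ would therefore give a larger sustainable vector, contradicting Lemma 2.1. Hence either $y=1$, which gives $x\ge2^{-\kappa}$, or $x=1$, which gives $y\ge1/2$. So Assumption 4.3 holds with constant $L$.

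At price one, both alternatives give $x=y=1$, and the hubs' response then requires $h(C)\ge Q$. Conversely, if all hubs are hired and $h(C)\ge Q$, the indicator vector of $C$ is sustainable. So the benefit is positive exactly when all hubs are hired and $h(C)\ge Q$. For such a coalition,
$$1-\theta(C)=\frac{Q-h(C)+\frac12}{Q+1},$$
which is positive exactly when $h(C)\le Q$. Therefore $\mathrm{OPT}>0$ if and only if some subset sums to $Q$. ∎
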